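# OVER-RELAXATION THRESHOLDS FOR TSENG-TYPE METHODS WITH FARTHEST HALF-SPACE CORRECTIONS

Claude

*Autonomous unpublished manuscript*

*We consider continuous variational inequalities on compact convex subsets of $\mathbb R^n$ whose Minty problem is solvable. The usual theory covers a Tseng step with relaxation parameter $\beta$ and line search constant $\sigma$ when $\omega=\beta(1+\sigma)<2$. We ask how large $\omega$ may be if each step is followed by $m$ projections, each onto the currently farthest of the stored separating half-spaces. For $m=1$, the distance from the iterates to the solution set tends to zero whenever $\omega<9/4$, and for every $\omega\ge 9/4$ the method can cycle on a smooth planar problem. For general $m$, the threshold valid in all dimensions lies between $\frac12m^{1/4}$ and $20m^{1/4}$. In the range covered by our convergence theorem, the whole sequence converges if $n\le2$, if $\omega\le2$, or if the solution set is totally disconnected.*

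**Keywords:** Variational inequalities, Minty solution, Tseng method, over-relaxation, farthest half-space.

**MSC2020:** 47J25, 65K15, 90C33.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Gamma\colon\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality asks for a point $u\in C$ with
$$\langle\Gamma(u),x-u\rangle\ge0,\quad\forall x\in C.\tag{1}$$
Its Minty problem has $\Gamma(x)$ in place of $\Gamma(u)$. We write $S$ and $S_D$ for the two solution sets, so that $S_D\subset S$. We assume $S_D\ne\emptyset$ and impose no monotonicity.

Ye and He [1] solved (1) under the Minty assumption by storing one separating half-space per iteration and projecting onto the intersection of all of them with $C$. Ye [2] and Dinh, Manh and Thanh [3] use only the farthest stored half-space, a rule which for linear inequalities goes back to Agmon [4]. Li, Zhu and Postolache [5] put a relaxed version of Tseng's step [6] in front of the projection. They project either onto the intersection or onto one farthest half-space, and they leave the theoretical comparison of the two designs open.

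Let $\beta$ be the relaxation parameter of this step, let $\sigma\in(0,1)$ be the line search constant, and put $\omega=\beta(1+\sigma)$. The step alone moves closer to every Minty solution when $0<\omega<2$. This is the range obtained by Boţ, Sedlmayer and Vuong [7]. In [5] every $\beta\in(0,2)$ is admitted. However, estimate (10) of that paper multiplies a Cauchy–Schwarz bound by $1-\beta$, which may be negative, and Example 4.1 below shows that the four algorithms of [5] can cycle when $\omega>2$. Still, their structure suggests a question. *Can the stored half-spaces repair a step that is too long, and how long a step can they repair?*

We make two small changes to the farthest half-space method of [5], and we allow $m$ corrective projections per iteration. The corrections use neither $\Gamma$ nor $C$. Let $\Omega_m$ be the supremum of the bounds on $\omega$ which guarantee $d(u_k,S)\to0$ for all problems of the above type, in all dimensions. We prove that
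$$\Omega_1=\frac94,\qquad\qquad \frac12\,m^{1/4}\le\Omega_m\le20\,m^{1/4}.$$
Projection onto the whole intersection has no finite threshold, so the two designs differ in a precise sense. Within the range of our convergence theorem, the whole sequence converges when $n\le2$, when $\omega\le2$, or when $S$ is totally disconnected.

Relaxation parameters above 2 have appeared in other forms. Cegielski, Reich and Zalas [8] compose two relaxed cutters whose parameters have product below 4, and then damp the composition. Combettes and Madariaga [9] use random parameters and keep a Fejér inequality in conditional expectation. Here a constant parameter above 2 is allowed without damping. The exponent $1/4$ is related to the last-iterate rate of Polyak's subgradient method found by Zamani and Glineur [10]. Lemma 3.3 adapts their technique of a moving reference point [10, 11], and the slowly growing violations in Example 4.3 are modelled on their worst-case example.

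Section 2 collects some elementary tools. Section 3 contains the algorithm and its analysis. The examples in Section 4 give the upper bounds on $\Omega_m$.

## 2. Preliminaries

We write $P_K$ for the projection onto a closed convex set $K$, and $d(\cdot,K)$ for the distance to it. The residual is $r(u,\delta)=u-P_C(u-\delta\Gamma(u))$.

**Lemma 2.1** (see [5, Lemmas 2.2–2.4 and 3.1]).

(a) *For each $\delta>0$, we have $u\in S$ if and only if $r(u,\delta)=0$.*

(b) *For $\delta>0$, $\|r(u,\delta)\|$ is nondecreasing in $\delta$ and $\|r(u,\delta)\|/\delta$ is nonincreasing.*

(c) *For $u\in\mathbb R^n$, $\alpha>0$ and $\theta,\sigma\in(0,1)$, some $\delta\in\{\alpha,\alpha\theta,\alpha\theta^2,\dots\}$ satisfies $\delta\|\Gamma(u)-\Gamma(u-r(u,\delta))\|\le\sigma\|r(u,\delta)\|$.*

(d) *If $V_k,\eta_k\ge0$, $V_{k+1}\le V_k+\eta_k$ and $\sum\eta_k<\infty$, then $\{V_k\}$ converges.*

Let $T=\{x:\langle\nu,x\rangle\le s\}$ with $\|\nu\|=1$. We call $\langle\nu,x\rangle-s$ the *violation* of $T$ at $x$. Its positive part is $d(x,T)$. The *$\lambda$-relaxed projection* of $x$ onto $T$ is $x'=x+\lambda(P_Tx-x)$. If $e=d(x,T)>0$, then $\langle\nu,x-w\rangle\ge e-d(w,T)$ for every $w$. Hence, for $\lambda\ge0$,
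$$\|x'-w\|^2\le\|x-w\|^2+\lambda(\lambda-2)e^2+2\lambda e\,d(w,T).\tag{2}$$
This is trivially true for $e=0$ as well.

**Lemma 2.2.** *For each disc $B\subset\mathbb R^2$ there is a constant $K$ with the following property. If $0<\eta\le1$, and each term of a sequence in $B$ has distance at least $\eta$ from the convex hull of the later terms, then the sequence has at most $K\eta^{-3/2}$ terms.*

*Proof.* It suffices to consider a finite sequence $x_1,\dots,x_q$. Let $Q_i=\operatorname{conv}\{x_i,\dots,x_q\}$. For $i<q$, some supporting line of $Q_{i+1}$ separates it from $x_i$ and has distance at least $\eta$ from $x_i$. This line meets $Q_i$ in a chord of length $\ell\ge0$.

Removing the part of $Q_i$ beyond the line lowers the area by at least $\ell\eta/2$, and the perimeter by at least $\sqrt{\ell^2+4\eta^2}-\ell\ge2\eta^2/(\ell+\eta)$. Here the perimeter of a segment is twice its length. Area and perimeter are monotone under inclusion of convex sets. Considering $\ell\ge\sqrt\eta$ and $\ell<\sqrt\eta$ separately, we see that their sum falls by at least $\eta^{3/2}/2$ from $Q_i$ to $Q_{i+1}$. □

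## 3. Main results

**Algorithm 3.1**

**Step 0.** Choose an integer $m\ge1$, numbers $\theta,\sigma\in(0,1)$, $0<\tilde a\le\bar a$, $b>0$, and $u_0\in\mathbb R^n$. Set $k=0$.

**Step 1.** Choose $\alpha_k^0\in[\tilde a,\bar a]$. Let $\alpha_k$ be the largest of $\alpha_k^0,\alpha_k^0\theta,\dots$ for which $\vartheta_k=P_C(u_k-\alpha_k\Gamma(u_k))$ satisfies
$$\alpha_k\|\Gamma(u_k)-\Gamma(\vartheta_k)\|\le\sigma\|u_k-\vartheta_k\|.\tag{3}$$
Stop if $\vartheta_k=u_k$.

**Step 2.** Choose $\beta_k\in[0,b]$ and put
$$v_k=u_k-\vartheta_k-\alpha_k(\Gamma(u_k)-\Gamma(\vartheta_k)),\qquad z_k=u_k-\beta_kv_k.$$
Store $T_k=\{x:\langle v_k,x-\vartheta_k\rangle\le0\}$.

**Step 3.** Put $y_{k,0}=z_k$. For $i=0,\dots,m-1$, let $y_{k,i+1}$ be the projection of $y_{k,i}$ onto any one of $T_0,\dots,T_k$ that is farthest from $y_{k,i}$. Put $u_{k+1}=y_{k,m}$.

**Step 4.** Increase $k$ by one and repeat from Step 1.

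**Remark 3.1.** The point $z_k$ is the same as in [5]. For $m=1$, the iteration differs from [5, Algorithm 3.3] in two ways. First, distances are measured from $z_k$ instead of $u_k$. Second, $T_k$ replaces $h_k=\{x:\langle\Gamma(\vartheta_k),x-\vartheta_k\rangle\le0\}$. The half-space $T_k$ comes from projection and contraction methods [12, 13], see also [2]. It equals $h_k$ whenever $u_k-\alpha_k\Gamma(u_k)\in C$.

By Lemma 2.1, Step 1 is well defined and the algorithm can stop only at a solution. From now on we consider infinite runs, and we use the notation
$$\omega=b(1+\sigma),\qquad d_k=d(u_k,T_k),\qquad F_k=\max_{j\le k}d(\cdot,T_j),\qquad Z=\bigcap_{j\ge0}T_j.$$
The functions $F_k$ are convex, $1$-Lipschitz and nondecreasing in $k$.

**Lemma 3.1.** *We have $S_D\subset Z$, $v_k\neq0$ and $d_k\ge\frac{1-\sigma}{1+\sigma}\|u_k-\vartheta_k\|$. With $\nu_k=v_k/\|v_k\|$,*
$$z_k=u_k-\omega_kd_k\nu_k\quad\text{for some }\omega_k\in[0,\omega].$$
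*If $d_k\to0$, then $d(u_k,S)\to0$.*

*Proof.* The vector $v_k$ is the sum of $\alpha_k\Gamma(\vartheta_k)$ and of $u_k-\alpha_k\Gamma(u_k)-\vartheta_k$, which is normal to $C$ at $\vartheta_k$. Both have nonpositive inner product with $w-\vartheta_k$ for $w\in S_D$. Thus $S_D\subset T_k$.

Put $r=u_k-\vartheta_k$ and $\xi=v_k-r$. By (3), $\|\xi\|\le\sigma\|r\|$. So $\|v_k\|\ge(1-\sigma)\|r\|>0$, and
$$(1+\sigma)\langle v_k,r\rangle-\|v_k\|^2=\langle r+\xi,\sigma r-\xi\rangle\ge(\|r\|+\|\xi\|)(\sigma\|r\|-\|\xi\|)\ge0.$$
Hence $d_k=\langle\nu_k,r\rangle\ge\|v_k\|/(1+\sigma)$. This gives the bound on $d_k$, and also $\omega_k=\beta_k\|v_k\|/d_k\le\omega$.

The last assertion is the usual line search argument, as in [5, Proposition 3.2]. If $d_k\to0$, then $u_k-\vartheta_k\to0$, so $\{u_k\}$ is bounded. Take any subsequence along which $u_k\to\bar u$ and $\alpha_k\to\bar\alpha$. If $\bar\alpha>0$, then $r(\bar u,\bar\alpha)=0$. If $\bar\alpha=0$, then eventually the value $\alpha_k/\theta\le1$ was rejected. By Lemma 2.1(b), its trial point $\vartheta_k'$ satisfies $\|u_k-\vartheta_k'\|\le\|u_k-\vartheta_k\|/\theta\to0$, and
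$$\sigma\|r(u_k,1)\|\le\frac{\sigma\|u_k-\vartheta_k'\|}{\alpha_k/\theta}<\|\Gamma(u_k)-\Gamma(\vartheta_k')\|\to0.$$
In both cases $\bar u\in S$. □

By (2), for every $w\in Z$,
$$\|z_k-w\|^2\le\|u_k-w\|^2+\omega_k(\omega_k-2)d_k^2,\qquad \|y_{k,i+1}-w\|^2\le\|y_{k,i}-w\|^2-F_k(y_{k,i})^2.\tag{4}$$
We must show that the decrease in the second inequality outweighs the possible increase in the first. The next lemma compares a Tseng step with the corrections just before and just after it.

**Lemma 3.2.** *Let $\tilde e=F_{k+1}(y_{k,m-1})$ and $e'=F_{k+1}(z_{k+1})$. If $\omega\le9/4$, then*
$$\omega_{k+1}d_{k+1}^2\le\tfrac{16}5\,\tilde e^{\,2}+\tfrac45\,e'^2.$$

*Proof.* Write $x=y_{k,m-1}$, $e=F_k(x)\le\tilde e$, $d=d_{k+1}$ and $\lambda=\omega_{k+1}$. Suppose that $e>0$. Let $T$ be the half-space selected at $x$, let $g$ be its outer unit normal, and put $\kappa=-\langle g,\nu_{k+1}\rangle$. The point $u_{k+1}=x-eg$ lies on the boundary of $T$.

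The violation of $T_{k+1}$ at $x$ is $d-\kappa e$, and it is at most $\tilde e$. The violation of $T$ at $z_{k+1}$ is $\lambda d\kappa$, and it is at most $e'$. Therefore
$$\lambda d(d-\tilde e)\le\lambda d\kappa e\le ee'\le\tilde ee'.$$
If $e=0$, then $u_{k+1}=x$ and $d\le\tilde e$, so again $\lambda d(d-\tilde e)\le\tilde ee'$.

Now use $d\tilde e\le\frac38d^2+\frac23\tilde e^2$ and $\tilde ee'\le\frac12\tilde e^2+\frac12e'^2$. Since $\lambda\le\frac94$, we obtain $\frac58\lambda d^2\le2\tilde e^2+\frac12e'^2$. □

The largest violation can increase during Step 3. The following lemma limits this growth.

**Lemma 3.3.** *Fix $k$, and write $y_i=y_{k,i}$ and $\varepsilon_i=F_k(y_i)$. Then*
$$\sum_{i=0}^{m-1}\varepsilon_i^2\ge\frac{\sqrt m}4\,\varepsilon_m^2.$$

*Proof.* For $0\le N\le m-1$, put
$$\Phi_N=\inf_{w\in\mathbb R^n}\left\{\|y_{m-N}-w\|^2+(4N+1)F_k(w)^2\right\}.$$
Since $\varepsilon_m\le\|y_m-w\|+F_k(w)$, we have $\varepsilon_m^2\le2\Phi_0$.

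Let $1\le N\le m-1$, $K=4N$, $\lambda=1-1/K$ and $\varepsilon=\varepsilon_{m-N}$. Given $w$, put $w'=\lambda w+y_{m-N}/K$. By convexity, $F_k(w')\le\phi:=\lambda F_k(w)+\varepsilon/K$. Applying (2) to the projection $y_{m-N}\mapsto y_{m-N+1}$ and the point $w'$ gives
$$\Phi_{N-1}\le\lambda^2\|y_{m-N}-w\|^2+\left[2\varepsilon\phi-\varepsilon^2+(K-3)\phi^2\right].$$
The bracket is at most $(K+1)\lambda^2F_k(w)^2$, because
$$(K+1)\Big(\phi-\frac\varepsilon K\Big)^2-\left[2\varepsilon\phi-\varepsilon^2+(K-3)\phi^2\right]=\Big(2\phi-\varepsilon-\frac{\varepsilon}{2K}\Big)^2+\frac{3\varepsilon^2}{4K^2}.$$
Hence $\Phi_{N-1}\le\lambda^2\Phi_N$. Also $\lambda^4\le\exp(-1/N)\le N/(N+1)$.

It follows that $\Phi_0\le\Phi_{N-1}/\sqrt N$ for $1\le N\le m$. The choice $w=y_{m-N}$ shows that $\Phi_{N-1}\le(4N-2)\varepsilon_{m-N}^2$. Thus
$$\varepsilon_{m-N}^2\ge\frac{\sqrt N}{4(2N-1)}\,\varepsilon_m^2\ge\frac{\sqrt N-\sqrt{N-1}}4\,\varepsilon_m^2,$$
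and we sum over $N$. □

Our condition on the relaxation parameters is
$$\omega<\max\left\{\frac94,\ 1+\sqrt{1+\frac{\sqrt m}4}\right\}.\tag{5}$$
If $\omega<9/4$, put $x_k=y_{k,m-1}$. Otherwise, put $x_k=u_{k+1}$. In both cases let $e_k=F_k(x_k)$ and $\tilde e_k=F_{k+1}(x_k)$. Then
$$\|u_{k+1}-x_k\|\le e_k\le\tilde e_k,\qquad d_{k+1}\le2\tilde e_k.\tag{6}$$

**Proposition 3.1.** *Under (5), there are constants $\tau\le1/5$ and $\gamma,c>0$ such that $V_k(w)=\|x_k-w\|^2-\tau e_k^2$ satisfies*
$$V_{k+1}(w)\le V_k(w)-\gamma e_k^2+c\,(\tilde e_k^2-e_k^2)\quad\text{for all }w\in Z\text{ and }k\ge0.\tag{7}$$

*Proof.* Increasing $b$ if necessary, we may assume $\omega\ge2$.

Case 1: $\omega<9/4$. Let $\mu=4(\omega-2)\in[0,1)$ and $e'=F_{k+1}(z_{k+1})$. By (4) and Lemma 3.2,
$$\|z_{k+1}-w\|^2-\frac\mu5e'^2\le\|x_k-w\|^2-e_k^2+\frac{4\mu}5\tilde e_k^2.$$
If $m=1$, the left side equals $\|x_{k+1}-w\|^2-\frac\mu5e_{k+1}^2$. If $m\ge2$, it is at least $\|x_{k+1}-w\|^2$, by (4). So (7) holds with $\tau=\mu/5$, $\gamma=1-\mu$ and $c=1$.

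Case 2: $\omega\ge9/4$. Put $c=\sqrt m/4$. Then $\gamma=c-\omega(\omega-2)$ is positive by (5). Here $d_{k+1}\le\tilde e_k$, so (4) and Lemma 3.3 give
$$\|x_{k+1}-w\|^2+ce_{k+1}^2\le\|x_k-w\|^2+\omega(\omega-2)\tilde e_k^2.$$
This implies (7) with $\tau=-c$. □

The last term of (7) measures what the newest half-space adds to the stored ones. In finite dimensions, compactness makes this term small.

**Proposition 3.2.** *Under (5), $d(x_k,Z)\to0$.*

*Proof.* Let $F=\sup_kF_k$. This function is $1$-Lipschitz, vanishes exactly on $Z$, and is at most $d(\cdot,Z)$. Since $C$ is bounded, the pairs $(\nu_j,\langle\nu_j,\vartheta_j\rangle)$ form a totally bounded subset of $\mathbb R^{n+1}$. Hence there are numbers $\delta_k\to0$ such that every pair is within $\delta_k$ of a pair with index at most $k$. Consequently
$$F(x)-F_k(x)\le\delta_k(1+\|x\|),\quad\forall x\in\mathbb R^n.\tag{8}$$

Put $f_k=F(x_k)\ge\tilde e_k$. By (6), Lemma 3.1 and $\vartheta_{k+1}\in C$, there is a constant $M$ with
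$$1+\|x_k\|\le M(1+f_k).\tag{9}$$
Thus $f_k^2-e_k^2\le2M\delta_kf_k(1+f_k)\le M\delta_k(1+3f_k^2)$.

Let $W_k=d(x_k,Z)^2-\tau e_k^2$. This number lies between $\frac45d(x_k,Z)^2$ and $(1+|\tau|)d(x_k,Z)^2$. Taking $w=P_Zx_k$ in (7), we get for all large $k$
$$W_{k+1}\le W_k-\gamma f_k^2+(\gamma+c)(f_k^2-e_k^2)\le W_k-\frac\gamma2f_k^2+(\gamma+c)M\delta_k.\tag{10}$$

Fix $\rho>0$. The numbers $f_k$ with $W_k\ge\rho$ are bounded away from zero. Otherwise, by (9), a subsequence of these $x_k$ would converge to a zero of $F$, which contradicts $W_k\ge\rho$.

For large $k$, (10) therefore shows that $W_k$ falls by a fixed positive amount whenever $W_k\ge\rho$, and that $W_{k+1}<2\rho$ whenever $W_k<\rho$. So $W_k<2\rho$ eventually. As $\rho$ is arbitrary, $W_k\to0$. □

**Theorem 3.1.** *Let $C\subset\mathbb R^n$ be compact and convex, let $\Gamma$ be continuous, and let $S_D\ne\emptyset$. If (5) holds, then Algorithm 3.1 either stops at a solution or satisfies*
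$$\|u_k-\vartheta_k\|\to0\quad\text{and}\quad d(u_k,S)\to0.$$
*An infinite sequence $\{u_k\}$ then converges to a point of $S$ in each of the following cases:* (a) *$S$ is totally disconnected;* (b) *$\omega\le2$;* (c) *$n\le2$.*

*Proof.* By Proposition 3.2 and (6), the numbers $\tilde e_k$, $d_k$ and $d(u_k,Z)$ tend to zero. Lemma 3.1 gives the first assertion. In particular, $\{u_k\}$ is bounded and its cluster points lie in $S\cap Z$.

(a) For $w=P_Zu_k$ we have $\|u_{k+1}-w\|\le\|z_k-w\|\le d(u_k,Z)+\omega d_k$. Hence $u_{k+1}-u_k\to0$. The cluster set of a bounded sequence with this property is connected, so it is a single point.

For (b) and (c), it suffices to show that $\|u_k-w\|$ converges for every $w\in Z$, since we may then take $w$ to be a cluster point. In case (b), this follows from (4).

(c) Choose $q>1$ with $c(q^4-1)\le\gamma$, and call $k$ *exceptional* if $\tilde e_k>q^2e_k$. By (7), $V_k(w)$ can increase only at exceptional indices, and then by at most $c\tilde e_k^2$.

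Assign to an exceptional $k$ the level $\varepsilon\in\{q^{-j}:j\in\mathbb Z\}$ determined by $q\varepsilon\le\tilde e_k<q^2\varepsilon$. Then $e_k<\varepsilon$. If $k<l$ have the same level, then
$$F_{k+1}(x_l)\le e_l<\varepsilon,\qquad F_{k+1}(x_k)\ge q\varepsilon.$$
Since $F_{k+1}$ is convex and $1$-Lipschitz, $x_k$ has distance at least $(q-1)\varepsilon$ from the convex hull of the later points of its level.

By Lemma 2.2, a level with $(q-1)\varepsilon\le1$ contains $O(\varepsilon^{-3/2})$ indices, and they contribute $O(\varepsilon^{1/2})$ to $\sum\tilde e_k^2$. Only finitely many indices have a larger level, because $\tilde e_k\to0$. So the sum of $\tilde e_k^2$ over all exceptional indices is finite.

As $V_k(w)\ge0$, Lemma 2.1(d) shows that $V_k(w)$ converges. By (6) and $e_k\to0$, so does $\|u_k-w\|$. □

**Corollary 3.1.** *Suppose in addition that $\Gamma$ is $L$-Lipschitz. Then Theorem 3.1 holds with the line search replaced by a constant step $\lambda\in(0,1/L)$, and with $\omega=b(1+\lambda L)$.*

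*Proof.* With $\alpha_k^0=\lambda$ and $\sigma=\lambda L$, the first trial always satisfies (3). □

**Remark 3.2.** Suppose that Step 3 is replaced by projection onto $T_0\cap\dots\cap T_k$. Then $F_k(u_{k+1})=0$. By (8) and Lemma 3.1, $d_{k+1}\le M'\delta_k(1+d_{k+1})$ for a constant $M'$. Hence $d_k\to0$ and $d(u_k,S)\to0$, however large $b$ is.

For a fixed number of corrections the situation is different.

**Theorem 3.2.** *Let $\sigma\in(0,1)$, $\alpha_k^0\equiv\alpha>0$ and $\beta_k\equiv b$. Suppose that $m=1$ and $\omega\ge9/4$, or that $m\ge2$ and $\omega\ge20m^{1/4}$. Then there are a closed ball $C\subset\mathbb R^{2m}$, a smooth compactly supported $\Gamma$ with $S_D\neq\emptyset$, and a starting point for which Algorithm 3.1 eventually alternates between two points outside $S$. For $m=1$ and $\omega=9/4$, ties in Step 3 are broken in favour of the oldest half-space. In all other cases, the way ties are broken does not matter.*

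Examples 4.2 and 4.3 prove this theorem. Together, Theorems 3.1 and 3.2 give $\Omega_1=9/4$ and $\frac12m^{1/4}\le\Omega_m\le20m^{1/4}$.

## 4. Examples

In this section $\beta_k\equiv b$. We first show that each of the two changes in Remark 3.1 is needed.

**Example 4.1.** Let $C=[-1,1]$, $\Gamma(u)=-\sigma(u-P_Cu)$ and $\alpha_k^0=1$. Then $S=S_D=C$, the first trial step is accepted, $\vartheta_k=P_Cu_k$, and $z_k=u_k-\omega(u_k-P_Cu_k)$. If $\omega>2$ and $|u_k|=\omega/(\omega-2)$, then $z_k=-u_k$.

All the sets $h_k$ equal $\mathbb R$, so the iterations in [5, Algorithms 3.1–3.4] cycle. The cycle persists if the $T_k$ are stored but selected by their distance from $u_k$, because the selected half-line contains $z_k$. For instance, take $\sigma=1/2$, $b=7/5$ and $u_0=21$. These methods alternate between $21$ and $-21$, whereas our Algorithm 3.1 produces $21,-21,1$ and stops.

The remaining examples are built from half-spaces. An *$\omega$-path* is a sequence of pairs $(u_k,T_k)$, with $u_k\notin T_k$, in which $u_{k+1}$ results from applying Step 3 to the $\omega$-relaxed projection of $u_k$ onto $T_k$. We call $p_k=P_{T_k}u_k$ the *foot* of the pair.

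**Lemma 4.1.** *Suppose that an $\omega$-path has finitely many different pairs, and that all its half-spaces contain $0$. Suppose also that the points and feet of these pairs are all distinct and nonzero. Then the path is a run of Algorithm 3.1 with $\alpha_k^0\equiv\alpha$, for some closed ball $C$ and some smooth compactly supported $\Gamma$ with $0\in S_D$. No $u_k$ belongs to $S$.*

*Proof.* We prescribe
$$\Gamma(u_k)=\frac{u_k-p_k}{\alpha},\qquad\Gamma(p_k)=(1+\sigma)\frac{u_k-p_k}{\alpha}.$$
Since $0\in T_k$, each value $v$ prescribed at a point $p$ satisfies $\langle v,p\rangle\ge0$. The linear map
$$A_px=\frac{\langle v,p\rangle x+\langle x,p\rangle v-\langle x,v\rangle p}{\|p\|^2}$$
satisfies $A_pp=v$ and $\langle A_px,x\rangle\ge0$. Put $\Gamma(x)=\sum_p\chi_p(x)A_px$, where the $\chi_p\ge0$ are smooth bump functions with disjoint supports and $\chi_p(p)=1$. Let $C$ be a ball centred at $0$ with all the points $p$ in its interior. Then $0\in S_D$ and $u_k\notin S$.

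At $u_k$, the first trial gives $\vartheta_k=p_k$ and satisfies (3) with equality. Hence $v_k=(1+\sigma)(u_k-p_k)$, which produces the required $T_k$ and $z_k$. □

**Example 4.2** (one correction). Let $m=1$ and $\omega\ge9/4$. Define $\varphi\in(0,\pi/2)$ by $\cos^2\varphi=2/\omega$, so that $\sin\varphi\ge1/3$. In $\mathbb R^2$, let
$$G=\{x:x_2\le0\},\qquad A^\pm=\{x:\pm x_1\cos\varphi-x_2\sin\varphi\le0\}.$$
The $\omega$-relaxed projection of $(1,0)$ onto $A^+$ is $(-1,2\tan\varphi)\in A^+$. At this point, the violation of $G$ exceeds that of $A^-$ by
$$2\tan\varphi-\frac{1-3\sin^2\varphi}{\cos\varphi}=\frac{(3\sin\varphi-1)(1+\sin\varphi)}{\cos\varphi}\ge0,$$
with equality only for $\omega=9/4$. Once $G$ is stored, Step 3 thus leads to $(-1,0)$. By symmetry, the half-space $A^-$ leads from $(-1,0)$ back to $(1,0)$.

To enter this cycle, take a small $q>0$ and put $p=1-2q\tan\varphi$. Start from $u_0=(p,q/(\omega-1))$ with $T_0=G$. Then $u_1=(p,-q)$. With $T_1=A^+$ we get
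$$z_1=(-1,\ 2p\tan\varphi+2q\tan^2\varphi-q).$$
Of the two stored half-spaces, this point violates only $G$. So $u_2=(-1,0)$.

The path has four different pairs. Their feet are
$$(p,0),\qquad(p\sin\varphi-q\cos\varphi)(\sin\varphi,\cos\varphi),\qquad\sin\varphi\,(\pm\sin\varphi,\cos\varphi).$$
For small $q$, Lemma 4.1 applies. This proves Theorem 3.2 for $m=1$.

For larger $m$, we need a general way to store half-spaces before the cycle begins.

**Lemma 4.2.** *Let $\omega>1$, and let $\mathcal H$ be a finite set of half-spaces in $\mathbb R^n$ with a common interior point. Let $A^\pm\in\mathcal H$ and $u^\pm\notin A^\pm$, and let $z^\pm$ be the $\omega$-relaxed projection of $u^\pm$ onto $A^\pm$. Suppose that $m$ farthest projections from $\mathcal H$, each uniquely determined, take $z^\pm$ to $u^\mp$. Suppose also that $u^+$, $u^-$ and their two feet are distinct. Then, after a translation, there is an $\omega$-path in $\mathbb R^{n+1}$ which satisfies the assumptions of Lemma 4.1, does not depend on how ties are broken, and eventually alternates between $(u^+,0)$ and $(u^-,0)$.*

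*Proof.* Move the interior point to $0$. List the half-spaces as $H_1,\dots,H_q$, in order of nonincreasing distance from $0$ to the boundary. Let $p_i$ be the point of $\partial H_i$ nearest to $0$. It is interior to $H_j$ for every $j<i$. For small $\varepsilon>0$, therefore,
$$a_i=(1+\varepsilon)p_i\in\bigcap_{j<i}H_j,\qquad b_i=(1-(\omega-1)\varepsilon)p_i\in\bigcap_{j\le i}H_j.$$
Put $a_{q+1}=z^+$ and $t_i=(q+1-i)D$, where $D$ is large. For $i=1,\dots,q$, make the two moves
$$(a_i,t_i)\to(b_i,t_i)\to(a_{i+1},t_{i+1}).$$
The first is the $\omega$-relaxed projection onto $H_i\times\mathbb R$. The second, written $u\to z$, is the $\omega$-relaxed projection onto
$$\{x:\langle x-u,z-u\rangle\ge\|z-u\|^2/\omega\}.\tag{11}$$

Let $x$ have its first $n$ coordinates in a fixed bounded set, and its last coordinate at most $t_{i+1}$. The two sides in (11) are then at least $D^2-O(1)$ and at most $D^2/\omega+O(1)$, respectively. For large $D$, the half-space (11) thus contains $0$ and all later points of the construction, including those of the cycle.

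So Step 3 moves no point until $(z^+,0)$ is reached. By then all of $\mathcal H$ is stored, and the path follows the cycle.

The points $a_i,p_i,b_i$ at height $t_i$ are distinct. The feet belonging to (11) lie strictly between consecutive heights. At height $0$, the four points of the hypothesis are distinct, and they are nonzero because $0$ is interior to $A^\pm$. □

**Example 4.3** (many corrections). Let $m\ge2$, $N=m-1$ and $\omega\ge20m^{1/4}$. We construct the data of Lemma 4.2 in $\mathbb R^{2N+1}$.

*A chain of growing violations.* Let $f_0,\dots,f_{N-1}$ be an orthonormal basis of $\mathbb R^N$. Define
$$\tau_j=\frac1{2(N-j)},\qquad c_j=-\sum_{l<j}\tau_lf_l,\qquad\rho_j=\sqrt{1-\|c_j\|^2},\qquad g_j=c_j+\rho_jf_j$$
for $0\le j<N$. Define $c=c_N$ and $\rho=\rho_N$ by the same formulas. Since $\frac14\le\|c\|^2\le\frac{\pi^2}{24}$, we have $\frac12\le\|c\|\le\frac23$ and $\frac34\le\rho\le1$.

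The $g_j$ are unit vectors, and for $l>j$,
$$\langle g_l,g_j\rangle=\langle c,g_j\rangle=-\kappa_j,\qquad\kappa_j:=\tau_j\rho_j-\|c_j\|^2.$$
With $i=N-j$, we have $\|c_j\|^2\le1/(4i+2)$ and $\rho_j\ge1-\|c_j\|^2$. These bounds give
$$\frac1{4i}\le\kappa_j\le\frac1{2i}\le\frac{\tau_j}{\rho_j}\le\frac1{2i-1}.\tag{12}$$
For $0\le j\le N$, put
$$e_j=\prod_{l<j}(1+\kappa_l),\qquad E_j=\prod_{l<j}\Big(1+\frac{\tau_l}{\rho_l}\Big),\qquad y_j=-\sum_{l<j}e_lg_l.$$
We have $(1+\frac1{4i})^4\ge\frac{i+1}i$, and $(\frac{2i}{2i-1})^2\le\frac i{i-1}$ for $i\ge2$. So (12) yields
$$m^{1/4}\le e_N\le E_N\le2\sqrt N,\qquad\sum_{j<N}e_j\le\sum_{j<N}\sqrt{\frac N{N-j}}\le2N.\tag{13}$$
The inner products above show that
$$1+\langle g_l,y_j\rangle=1+\langle c,y_j\rangle=e_j\quad(l\ge j),\qquad 1+\langle g_l,y_j\rangle=\kappa_l\sum_{l<i<j}e_i\le\frac{e_j}2\quad(l<j).\tag{14}$$
The identity for $c$ also holds for $j=N$. Moreover, $\|y_{j+1}\|^2=\|y_j\|^2+e_j(2-e_j)$, so $\|y_j\|^2\le N$. Finally, the vector $y^*=-\sum_{j<N}(E_j/\rho_j)f_j$ satisfies
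$$\langle g_j,y^*\rangle=-1,\qquad\langle c,y^*\rangle=E_N-1\ge0.\tag{15}$$

*The half-spaces.* Write the points of $\mathbb R^{2N+1}$ as $(x,x',t)$. Put
$$\Delta=4\sqrt N,\qquad s=\omega e_N\ge20\sqrt m,\qquad q=y_N-sc,\qquad L=s\rho-2\Delta.$$
Both $\|q\|$ and $L$ lie in $[s/3,s]$. Let $\mathcal H$ consist of the half-spaces
$$G_j^+:\ 1+\langle g_j,x\rangle\le0\quad(0\le j<N),$$
$$A^+:\ 1+\langle c,x\rangle+\rho(t-\Delta)\le0,\qquad R^+:\ \langle q,x\rangle-L(t+\Delta)\le0,$$
together with their images $G_j^-,A^-,R^-$ under the symmetry $(x,x',t)\mapsto(x',x,-t)$.

By (13) and (15), at $(y^*,y^*,0)$ the left sides vanish for $G_j^\pm$. They equal $E_N-\rho\Delta<0$ for $A^\pm$, and they are at most $2N-L\Delta<0$ for $R^\pm$. Hence $(\lambda y^*,\lambda y^*,0)$ is a common interior point for $\lambda$ slightly larger than $1$.

*The cycle.* Let $u^+=(y_N,0,\Delta)$, and let $u^-$ be its symmetric image. The violation of $A^+$ at $u^+$ is $e_N$, so $z^+=(q,0,-\Delta-L)$.

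The distance from $z^+$ to $R^+$ is $\sqrt{\|q\|^2+L^2}$. It exceeds $1+\max\{\|q\|,L\}$, since $s^2/9>1+2s$. The violations of $G_j^+$, $G_j^-$ and $A^-$ at $z^+$ are at most $1+\|q\|$, $1$ and $1+L$, respectively, and $z^+\in A^+\cap R^-$. So the first correction takes $z^+$ to $(0,0,-\Delta)$. Symmetrically, it takes $z^-$ to $(0,0,\Delta)$.

Now consider $(y_j,0,\Delta)$ for $0\le j<N$. This point lies in $A^-\cap R^-$. It also lies in $R^+$, because $\langle q,y_j\rangle\le N-s(e_j-1)<2L\Delta$. Each $G_l^-$ has violation $1$ there. By (14), $G_j^+$ is a farthest half-space, and the projection onto it is $(y_{j+1},0,\Delta)$.

Thus $1+N=m$ corrections take $z^-$ to $u^+$, and $z^+$ to $u^-$. The last coordinates of $u^\pm$ and their feet are the four distinct numbers $\pm\Delta$ and $\pm(\Delta-\rho e_N)$.

*Removing ties.* At $(y_j,0,\Delta)$, the half-space $G_j^+$ ties only with $G_l^+$ for $l>j$, with $A^+$, and, when $j=0$, with the $G_l^-$. Take a small $\varepsilon>0$. Replace the constant $1$ by $1-j\varepsilon$ in $G_j^\pm$, and by $1-N\varepsilon$ in $A^\pm$. Redefine $u^+$ by projecting $(0,\varepsilon y^*,\Delta)$ successively onto $G_0^+,\dots,G_{N-1}^+$. Let $R^+$ be the half-space onto which the new $z^+$ has projection $(\varepsilon y^*,0,-\Delta)$. Define $u^-$ and $R^-$ by symmetry.

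The new $y_j$ still lies in the span of $f_0,\dots,f_{j-1}$. So $\langle g_l,y_j\rangle=\langle c,y_j\rangle$ for $l\ge j$, and the first two kinds of tie are resolved in favour of $G_j^+$. By (15), the violation of each $G_l^-$ is now at most $1-\varepsilon$, which resolves the third. All other comparisons were strict, and they persist by continuity. So do the common interior point and the distinctness of the four points.

Lemmas 4.2 and 4.1 now give a cycling problem in $\mathbb R^{2N+2}=\mathbb R^{2m}$. This completes the proof of Theorem 3.2.

**Example 4.4** (finite dimension is needed). Let $\{f_k\}$ be an orthonormal basis of $\ell^2$, and let $\omega\ge2$. The half-space
$$T_k=\{x:\langle x-f_k,f_{k+1}-f_k\rangle\ge2/\omega\}$$
contains $0$ and every $f_l$ with $l>k$. The $\omega$-relaxed projection of $f_k$ onto it is $f_{k+1}$. Hence $u_k=f_k$ defines an $\omega$-path on which no correction moves the point.

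The points and feet are bounded, uniformly separated, and bounded away from $0$. The construction in Lemma 4.1, with translates of one bump function, therefore gives a Lipschitz $\Gamma$. Let $C$ be the ball of radius $2$ centred at $0$. Then $0\in S_D$. Since $\|\Gamma(u_k)\|$ is a positive constant, $d(u_k,S)$ stays bounded away from zero, whatever $m$ is.

## 5. Conclusions

For continuous problems with a Minty solution on compact convex subsets of $\mathbb R^n$, stored half-spaces enlarge the relaxation range in which Tseng's method approaches the solution set. One projection onto the farthest half-space raises the bound on $\beta(1+\sigma)$ from $2$ to exactly $9/4$. With $m$ such projections, the bound valid in all dimensions has order $m^{1/4}$. In the plane, $9/4$ is also the exact threshold for convergence of the whole sequence with one correction.

We have not determined $\Omega_m$ exactly for $m\ge2$, and we have not treated unbounded $C$. Convergence of the whole sequence is not settled here when $n\ge3$, $\omega>2$ and $S$ contains a nontrivial continuum. Finally, the mappings in Examples 4.2 and 4.3 pass the line search but may have Lipschitz constants larger than $\sigma/\alpha$, so we do not claim that Corollary 3.1 is sharp.
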